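# JUNCTION COVERS AND CLOSURE THRESHOLDS OF TWO-HIDDEN-LAYER RELU NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a continuous piecewise-linear function on a convex body in $\mathbb R^d$. Let $\tau(f)$ be the least number of hyperplanes covering the interior points near which $f$ is not a one-hidden-layer ReLU network. We prove that the minimum first hidden width of a fixed two-hidden-layer architecture approximating $f$ arbitrarily well equals $\tau(f)$ whenever $\tau(f)\ge 10d$. In all cases it lies between $\tau(f)$ and $\tau(f)+d$. Parameters are unrestricted, and the result holds in every finite $L_p$. It follows from a description of all limits of such networks with a given first width $m\ge10d$. The formula gives the threshold for every connected matroid on at least 42 elements, gives $(n!)^{4/3+o(1)}$ for the $n\times n$ assignment problem, and shows that computing the threshold is NP-hard in the plane. We also study the second width at the threshold. For $d\ge26$, we reduce it from $\exp(O(d\log d))$ to $O(d^2)$ for the maximum, and to a polynomial for all non-arithmetic ordered L-statistics. In contrast, some convex targets need an exponential second layer at their threshold, although one more first-layer unit permits exact realization with a single second-layer unit.

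## 1. Introduction

Which functions can one fixed two-hidden-layer ReLU architecture approximate to arbitrary accuracy? Every continuous piecewise-linear (CPWL) function has an exact representation of this depth [2, 13], so the question concerns the widths. Let $r_{\rm cl}(f)$ be the least first hidden width for which some fixed finite second width places $f$ in the $L_2$ closure of the architecture.

Lu [6] determined this threshold for the coordinate maximum and for ordered L-statistics with non-arithmetic weights. For $d\ge14$ it equals

$$\kappa_d=\binom d2-\left\lfloor\frac{d^2}{4}\right\rfloor .$$

The lower bound there applies to equilateral junctions on coordinate triples. The upper bound for the maximum uses a second layer of width $\exp(O(d\log d))$, and the existence of an efficient second layer is left open.

We treat an arbitrary CPWL target. Call an interior point a *junction* of $f$ if $f$ agrees with no one-hidden-layer network in any neighborhood of it. Let $\tau(f)$ be the least number of hyperplanes covering all junctions. Our main result is

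$$r_{\rm cl}(f)=\tau(f)\qquad\text{whenever }\tau(f)\ge10d .$$

Without the hypothesis, $\tau(f)\le r_{\rm cl}(f)\le\tau(f)+d$. A question about sequences of networks with diverging parameters thus becomes a finite covering problem.

The covering problem can often be solved. For the support function of a polytope, it asks for the fewest directions such that every two-dimensional face without a center of symmetry is parallel to one of them. For Lovász extensions, it is a pair-transversal problem of the kind used as a lower bound in [6]. In the plane, it contains the problem of covering points by lines.

We then turn to the *decoder*, meaning the second hidden layer and the output map. For $d\ge26$, the maximum lies in the closure of the architecture with widths

$$\bigl(\kappa_d,\ 9\lfloor d^2/4\rfloor+3\lfloor d/2\rfloor\bigr).$$

At $d=26$ this decoder has 1560 units, whereas the bound in [6] exceeds $10^{24}$. In the same range of $d$, all ordered L-statistics have polynomial decoders at first width $\kappa_d$. No such statement holds for general targets. For each $d\ge 8$ we find a convex function with threshold $11d$ that needs a decoder of width at least $e^{d/1000}/(48d)$ there, yet is realized exactly with widths $(11d+1,1)$.

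The lower bound on $r_{\rm cl}$ rests on one observation. Once the activation hyperplanes of both layers converge, an approximating sequence can be replaced by a sequence in a fixed finite-dimensional space. For the upper bound, the units placed on a junction cover must also transmit the input and identify its cell. After a small perturbation, the active units do both: any $d+1$ of them span the affine functions, and they satisfy an identity that fails as soon as one of them switches off.

Section 2 states the results. Sections 3–5 prove the threshold formula and its consequences, and Sections 6 and 7 treat decoders. Section 8 compares the results and methods with earlier work.

## 2. Main results

Fix a compact convex set $K\subset\mathbb R^d$ with nonempty interior, and write $\rho(t)=\max\{t,0\}$. As in [6], let $\mathcal N_{m,W}$ consist of the functions

$$N(x)=c_0+\sum_{s=1}^{W}c_s\,\rho\Bigl(b_s+\sum_{e=1}^{m}B_{se}\,\rho(\ell_e(x))\Bigr)\tag{2.1}$$

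on $K$, where the $\ell_e$ are affine and all coefficients are arbitrary reals. The larger class $\mathcal S_{m,W}$ has affine input skips: $c_0$ and the $b_s$ may be affine functions of $x$. Put

$$r_{\rm cl}(f)=\inf\bigl\{m:\ f\text{ lies in the }L_2(K)\text{ closure of }\mathcal N_{m,W}\text{ for some }W<\infty\bigr\}.$$

We write $f\in\overline{\mathcal N}_{m,W}$ if $f$ lies in the $L_p(K)$ closure for every $1\le p<\infty$, and define $\overline{\mathcal S}_{m,W}$ likewise. Our upper bounds have this form. Our lower bounds assume only convergence in measure.

The *cells* of a finite hyperplane arrangement are the components of its complement in $\operatorname{int}K$. A *ridge sum* is an affine function plus finitely many terms $c\rho(\ell)$ with $\ell$ affine. A *gated form* is a product $q\,\mathbf 1_{\{\ell>0\}}$ with $q,\ell$ affine. Affine functions and the terms $c\rho(\ell)$ are gated forms.

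### 2.1. The closure and its threshold

**Theorem 2.1 (Description of the closure).** *Let $f$ be measurable on $K$.*

*(a) If $f$ is a limit in measure of functions in $\mathcal S_{m,W}$, then there is an arrangement of at most $m$ hyperplanes on each cell of which $f$ is almost everywhere an affine function plus at most $W$ gated forms.*

*(b) Suppose that, on each cell $C$ of an arrangement of at most $m$ hyperplanes, $f$ is almost everywhere a sum of $R_C$ gated forms. Put $M=6\sum_CR_C$. Then $f\in\overline{\mathcal S}_{m,M}$ and $f\in\overline{\mathcal N}_{m+d,M}$. If $m\ge10d$, then $f\in\overline{\mathcal N}_{m,M}$.*

For $m\ge10d$, the two parts identify all functions, continuous or not, that are limits at first width $m$ and some fixed second width.

Now let $f$ be CPWL. A point of $\operatorname{int}K$ is *regular* if $f$ agrees with a ridge sum near it, and is a *junction* otherwise. Let $J(f)$ be the set of junctions, and let $\tau(f)$ be the least number of affine hyperplanes whose union contains $J(f)$.

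**Theorem 2.2 (Threshold formula).** *Every CPWL function $f$ on $K$ satisfies*

$$\tau(f)\le r_{\rm cl}(f)\le\min\bigl\{\tau(f)+d,\ \max\{\tau(f),10d\}\bigr\}.\tag{2.2}$$

*In particular, $r_{\rm cl}(f)=\tau(f)$ if $\tau(f)\ge10d$. With affine input skips, the threshold is $\tau(f)$ for every $f$. These statements remain true if $L_2$ is replaced by any $L_p$ with $1\le p<\infty$, or by convergence in measure.*

The additive term $d$ can be attained. The function $\|x\|_1$ on $[-1,1]^d$ has no junctions. It is constant along no direction, so the argument of [6, Proposition 2.1] gives $r_{\rm cl}\ge d$.

### 2.2. Evaluating the threshold

For a polytope $P\subset\mathbb R^d$, write $h_P(x)=\max_{v\in P}v^\top x$. For a face $F$, let $\operatorname{lin}F$ be the span of $F-F$.

**Corollary 2.3 (Polytopes).** *Suppose $0\in\operatorname{int}K$. Then $\tau(h_P)$ is the least size of a set of nonzero vectors that meets $\operatorname{lin}F$ for every two-dimensional face $F$ that is not centrally symmetric.*

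Let $\varphi:2^{[d]}\to\mathbb R$ satisfy $\varphi(\varnothing)=0$. Its Lovász extension on $[0,1]^d$ is

$$\hat\varphi(x)=\sum_{j=1}^d\bigl(\varphi(S_j)-\varphi(S_{j-1})\bigr)x_{(j)},$$

where $x_{(1)}\ge\dots\ge x_{(d)}$ and $S_j$ indexes the $j$ largest coordinates. Call a triple $T$ *essential* if, for some $S$ disjoint from $T$,

$$\Delta_T\varphi(S)=\sum_{U\subseteq T}(-1)^{3-|U|}\varphi(S\cup U)\ne0 .$$

**Corollary 2.4 (Lovász extensions).** *The number $\tau(\hat\varphi)$ is the least size of a family of pairs such that every essential triple contains one of them. For a connected matroid on $d\ge42$ elements, the maximum weight of a basis has threshold $\kappa_d$ on $[0,1]^d$.*

This includes maximum spanning trees of 2-connected simple graphs with $d\ge42$ edges.

**Corollary 2.5 (Assignment).** *On $[0,1]^{n\times n}$, the function $x\mapsto\max_{\pi\in S_n}\sum_ix_{i,\pi(i)}$ has threshold $(n!)^{4/3+o(1)}$.*

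**Corollary 2.6 (Hardness).** *For a finite set $X$ of rational points in $(0,1)^2$, define on $[0,1]^2$*

$$f_X(x)=\sum_{y\in X}\max\{0,\ x_1-y_1,\ x_2-y_2\}.$$

*Given $X$ and an integer $k\ge20$, it is NP-complete to decide whether $r_{\rm cl}(f_X)\le k$.*

### 2.3. Decoders at the threshold

Write $\mathrm{MAX}_d(x)=x_{(1)}$ and $L_\alpha(x)=\sum_j\alpha_jx_{(j)}$ on $[0,1]^d$. If $\alpha$ has a nonzero second difference, every triple is essential, and Mantel's theorem gives $\tau(L_\alpha)=\kappa_d$.

**Theorem 2.7 (Efficient critical decoders).** *Let $d\ge26$.*

*(a) $\mathrm{MAX}_d\in\overline{\mathcal N}_{\kappa_d,W}$ with $W=9\lfloor d^2/4\rfloor+3\lfloor d/2\rfloor$.*

*(b) For every $\alpha\in\mathbb R^d$, $L_\alpha\in\overline{\mathcal N}_{\kappa_d,W}$ with $W=O(d^{12})$, uniformly in $\alpha$.*

In (a), the first width is optimal and the total size is optimal up to a constant factor.

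**Theorem 2.8 (Exponential cost of one unit).** *For every $d\ge8$ there is a convex CPWL function $f$ on $[-1,1]^d$ with $r_{\rm cl}(f)=11d$ and $f\in\mathcal N_{11d+1,\,1}$ that has the following property. If $f$ is a limit in measure of functions in $\mathcal N_{11d,\,W}$, then*

$$W\ge\frac{e^{d/1000}}{48d}.$$

## 3. Limits of networks

*Proof of Theorem 2.1(a).* Let $N_n\in\mathcal S_{m,W}$ converge to $f$ in measure. We pass to subsequences finitely many times, beginning with one that converges almost everywhere.

To *normalize* a ReLU of an affine form, scale the coefficient vector of the form to unit length in $\mathbb R^{d+1}$ and move the positive factor into the outgoing weights. A zero form is replaced by the constant $-1$. This leaves the realized function unchanged.

Normalize the first layer and assume that its forms $\ell_{e,n}$ converge to nonzero forms $\ell_e$. The zero sets of the nonconstant $\ell_e$ are the required arrangement. Fix a cell $C$. In $N_n$, replace $\rho(\ell_{e,n})$ by $\ell_{e,n}$ if $\ell_e>0$ on $C$, and by zero otherwise. The result has the form

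$$A_n+\sum_{s=1}^Wc_{s,n}\,\rho(g_{s,n}),\tag{3.1}$$

with $A_n$ and $g_{s,n}$ affine. At each $x\in C$ it equals $N_n(x)$ for all large $n$.

Normalize again and assume $g_{s,n}\to g_s\ne0$. Define

$$F_n=A_n+\sum_{s=1}^Wc_{s,n}\,g_{s,n}\,\mathbf 1_{\{g_s>0\}}.$$

If $x\in C$ and no $g_s$ vanishes at $x$, then $F_n(x)=N_n(x)$ for all large $n$. Hence $F_n\to f$ almost everywhere on $C$. Every $F_n$ belongs to the space

$$\Bigl\{A+\sum_{s=1}^Wq_s\mathbf 1_{\{g_s>0\}}:\ A,q_1,\dots,q_W\text{ affine}\Bigr\}.\tag{3.2}$$

This space is finite-dimensional and independent of $n$. It is closed under convergence in measure, since finite-dimensional subspaces of a Hausdorff topological vector space are closed. It therefore contains $f|_C$. □

**Lemma 3.1 (Continuous limits).** *In the preceding proof, suppose that $f$ is CPWL. Then $f$ is a ridge sum on each cell, with all ridges supported on the hyperplanes $\{g_s=0\}$ of that cell. In particular, the hyperplanes $\{\ell_e=0\}$ cover $J(f)$.*

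*Proof.* Write $f|_C$ as in (3.2). Absorb into $A$ the terms whose gates are constant on $C$. Merge terms with a common hyperplane, using $\mathbf 1_{\{-g>0\}}=1-\mathbf 1_{\{g>0\}}$ almost everywhere. At a point of $C$ on exactly one remaining hyperplane $\{g_s=0\}$, continuity forces $q_s=0$. Such points form a nonempty relatively open subset of that hyperplane. Thus $q_s=cg_s$ for a constant $c$, and the term equals $c\rho(g_s)$. □

## 4. Zero-set gates

Uniformly bounded almost-everywhere convergence on $K$ implies convergence in every finite $L_p$. Since closures are closed, we may take several such limits in succession. All our constructions have this form.

### 4.1. Localization

For $B>0$, let

$$\theta_B(t)=\rho(t)-2\rho(t-B)+\rho(t-2B).$$

This function takes values in $[0,B]$, has compact support, and equals $\rho(t)$ for $t\le B$.

**Lemma 4.1 (Zero-set gate).** *Let $p,g_1,\dots,g_k$ be CPWL on $K$. Let $Z$ be the common zero set of the $g_i$, and suppose $p\le B$ on $Z$. Then some linear combination $g$ of the $g_i$ satisfies*

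$$\theta_B(p+\Lambda g)\longrightarrow\mathbf 1_Z\,\rho(p)\qquad\text{almost everywhere as }\Lambda\to\infty .$$

*Proof.* Take an arrangement on whose cells all $g_i$ are affine. On a cell where they do not all vanish identically, the coefficient vectors giving $g\equiv0$ form a proper subspace of $\mathbb R^k$. Choose a vector outside these finitely many subspaces. Then $g=0$ on $Z$, and $g\ne0$ almost everywhere off $Z$. □

Fix nonconstant affine forms $\ell_1,\dots,\ell_m$. Let $\mathcal V$ be the span of the affine functions and the $\rho(\ell_e)$. It contains $\rho(-\ell_e)=\rho(\ell_e)-\ell_e$. A *sign region* is a set

$$R=\{x\in K:\ \ell_e(x)>0\text{ for }e\in S,\quad \ell_e(x)<0\text{ for }e\in T\},$$

where $S,T\subseteq[m]$ are disjoint. Call it *rich* if $|S|\ge d+1$. The set $S\cup T$ need not be all of $[m]$, so one region may contain many cells.

**Proposition 4.2 (Localization on sign regions).** *Let*

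$$F=\sum_{j=1}^{k}c_j\,\mathbf 1_{R_j}\,\rho(p_j),$$

*where the $R_j$ are sign regions and $p_j\in\mathcal V$. Then $F\in\overline{\mathcal S}_{m,3k}$ and $F\in\overline{\mathcal N}_{m+d,3k}$. If every $R_j$ is rich, then $F\in\overline{\mathcal N}_{m,3k}$.*

*Proof.* With input skips, every element of $\mathcal V$ is an admissible second-layer preactivation. The same holds after adding $d$ first-layer units $\rho(x_i+c)$ with $c$ large. Up to a null set, a sign region is the common zero set of the $\rho(-\ell_e)$ with $e\in S$ and the $\rho(\ell_e)$ with $e\in T$. Lemma 4.1 gives the first two claims.

Suppose now that all regions are rich. Choose affine forms $\ell_e^\eta\to\ell_e$ as $\eta\downarrow0$ such that any $d+1$ of the functions $1,\ell_1^\eta,\dots,\ell_m^\eta$ are linearly independent. This is an open dense condition. The first layer consists of the units $h_e=\rho(\ell_e^\eta)$. Fix one term $\mathbf 1_R\rho(p)$, and obtain $R^\eta,p^\eta$ by replacing each $\ell_e$ by $\ell_e^\eta$.

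Let $E\subseteq S$ have $d+1$ elements. The forms indexed by $E$ are a basis of the affine functions, so $1=\sum_{e\in E}w_e\ell_e^\eta$ for some $w_e$. No $w_e$ is zero, because $1$ is independent of any $d$ of the forms. Put

$$g_E=1-\sum_{e\in E}w_eh_e=\sum_{e\in E}w_e\,\ell_e^\eta\,\mathbf 1_{\{\ell_e^\eta<0\}}.\tag{4.1}$$

By independence, $g_E$ vanishes identically on a cell of the perturbed arrangement exactly when all units of $E$ are active there. Hence, up to a null set, $R^\eta$ is the common zero set of all the $g_E$ and of the $h_e$ with $e\in T$.

On $R^\eta$, every affine function is a linear combination of the $h_e$ with $e\in S$. Thus some $P\in\operatorname{span}\{h_1,\dots,h_m\}$ equals $p^\eta$ on $R^\eta$. Apply Lemma 4.1 to $P$ and the above gates. It produces $\mathbf 1_{R^\eta}\rho(p^\eta)$ as a bounded limit of three second-layer units, without input skips. The same first layer serves all $k$ terms. Finally, let $\eta\downarrow0$. □

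### 4.2. Orientation

**Lemma 4.3 (Rich orientation).** *Any $m\ge10d$ hyperplanes have defining forms such that at least $d+1$ of the forms are positive on every cell.*

*Proof.* Choose the sign of each form independently and uniformly. There are at most $\beta=\sum_{i=0}^d\binom mi$ cells. A given cell has at most $d$ positive forms with probability $2^{-m}\beta$. Put $t=m/d$, so that $\beta\le(et)^d$. The failure probability is at most

$$2^{-m}\beta^2\le\bigl(e^2t^22^{-t}\bigr)^d .$$

The base decreases for $t\ge10$, and $100e^2<1024$. □

*Proof of Theorem 2.1(b).* Add hyperplanes disjoint from $K$ until there are exactly $m$. If $m\ge10d$, orient them by Lemma 4.3, so that every cell is a rich sign region up to a null set. For $\ell\not\equiv0$,

$$\frac{\rho(\ell+\varepsilon q)-\rho(\ell)}{\varepsilon}\longrightarrow q\,\mathbf 1_{\{\ell>0\}}$$

almost everywhere as $\varepsilon\downarrow0$, and the quotient is bounded by $|q|$. Thus $f$ is a bounded limit of combinations of at most $2\sum_CR_C$ terms $\mathbf 1_C\rho(p)$ with $p$ affine. Apply Proposition 4.2. □

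## 5. Junction covers

### 5.1. From local to global ridge sums

**Lemma 5.1.** *Let $f$ be CPWL, let $U\subseteq\operatorname{int}K$ be open and convex, and let $Y$ be a finite, possibly empty, union of affine subspaces of codimension at least three. If all points of $U\setminus Y$ are regular, then $f$ is a ridge sum on $U$.*

*Proof.* Choose an arrangement $\mathcal A$ on whose cells $f$ is affine, and keep only the hyperplanes meeting $U$. Let $H=\{\ell_H=0\}$ be one of them. Near a point $x\in H\cap U$ lying on no other member of $\mathcal A$, the function $f$ is affine plus $c_H(x)\rho(\ell_H)$. The jump coefficient $c_H$ is locally constant on this dense subset of $H\cap U$.

A ridge sum has a constant jump coefficient along each hyperplane. Hence $c_H$ takes a single value near each regular point of $H$, and it extends to a locally constant function on $(H\cap U)\setminus Y$. This set is connected, because $H\cap U$ is convex and $Y\cap H$ has codimension at least two in $H$. Therefore $c_H$ is constant.

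The function $f-\sum_Hc_H\rho(\ell_H)$ is now locally affine off the pairwise intersections of $\mathcal A$. Their complement in $U$ is connected and dense, so the function is affine on $U$. □

*Proof of Theorem 2.2.* Lemma 3.1 gives the lower bound, even with input skips and convergence in measure. For the upper bounds, take $\tau(f)$ hyperplanes covering $J(f)$. By Lemma 5.1, $f$ is a ridge sum on each of their cells. Apply Theorem 2.1(b) with $m=\tau(f)$ and with $m=\max\{\tau(f),10d\}$. □

We use two facts below. First, by Lemma 5.1, finitely many hyperplanes that cover $J(f)\setminus Y$ cover all of $J(f)$. Second, if finitely many hyperplanes cover a nonempty relatively open subset of an affine subspace, then one of them contains the subspace.

### 5.2. Polytopes and Lovász extensions

*Proof of Corollary 2.3.* Let $Y$ be the union of the spans of the normal cones of faces of dimension at least three. If $x$ is in the relative interior of the normal cone of a face $F$, then $h_P=h_F$ near $x$. Points, segments, and centrally symmetric polygons are translates of Minkowski sums of segments, so their support functions are ridge sums.

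Let $F$ be a polygon without a center of symmetry. For some direction $v$, its two opposite sides parallel to $v$ have different lengths, one of which may be zero. These lengths are the sizes of the gradient jumps of $h_F$ on the two halves of $v^\perp$ separated by $(\operatorname{lin}F)^\perp$. The jump is not constant near $x$, so $x$ is a junction.

A family of hyperplanes therefore covers $J(h_P)$ exactly when, for each such $F$, some member contains $(\operatorname{lin}F)^\perp$. Such a member is $w^\perp$ for a nonzero $w\in\operatorname{lin}F$. □

*Proof of Corollary 2.4.* Let $Y$ be the set where at least three independent coordinate equalities hold. Near any point, $\hat\varphi$ is a sum over the classes $T$ of equal coordinates. The summand for $T$ is the Lovász extension of $U\mapsto\varphi(S\cup U)-\varphi(S)$, where $S$ indexes the larger coordinates.

By Möbius inversion, this summand is a linear combination of the functions $\min_{i\in U}x_i$ with $\varnothing\ne U\subseteq T$. The terms with $|U|\le2$ are ridge sums. If $|T|=3$, the remaining coefficient is $\Delta_T\varphi(S)$. By the polygon criterion above, the minimum of three coordinates has a junction where they tie. Thus a point outside $Y$ is a junction exactly when it has a tied triple with $\Delta_T\varphi(S)\ne0$.

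It follows that hyperplanes cover $J(\hat\varphi)$ exactly when, for each essential triple $\{i,j,k\}$, one of them contains $\{x_i=x_j=x_k\}$. The normal of such a hyperplane has zero sum and is supported in the triple. A normal of support three serves only that triple and may be replaced by a pair difference. This proves the first claim.

By the greedy algorithm, the maximum weight of a basis is the Lovász extension of the rank function. Tutte's theorem [9, Theorem 4.3.1] says that, for any element of a connected matroid, deletion or contraction of that element leaves a connected matroid. Hence every triple $T$ is the ground set of a connected minor, which is $U_{1,3}$ or $U_{2,3}$. Their rank functions have third differences $1$ and $-1$, so every triple is essential. Mantel's theorem gives $\tau=\kappa_d$, and $\kappa_d\ge10d$ for $d\ge42$. □

### 5.3. Assignment and hardness

*Proof of Corollary 2.5.* The target is the support function of the Birkhoff polytope. Centering the cube at the origin changes it by a constant, so Corollary 2.3 applies.

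We use the standard description of the faces [1, 5]. Associate with a face $F$ the union $G\subseteq K_{n,n}$ of its perfect matchings. Every nonempty union of perfect matchings arises in this way. Each component of $G$ is a single edge or is 2-connected. The space $\operatorname{lin}F$ consists of the matrices supported on $G$ with zero row and column sums, and its dimension is the cycle rank of $G$.

If $\dim F=2$, the components other than single edges are either two disjoint cycles or one theta graph. In the first case $F$ is a parallelogram. In the second, the three paths of the theta graph have equal parity, and they are odd because the graph has an even number of vertices. Then $F$ is a triangle. Conversely, every theta subgraph with three odd paths extends to such a face.

Each cycle of a theta graph carries an alternating $\pm1$ vector in $\operatorname{lin}F$. The theta graph has at most $2n+1$ edges, and each edge lies in two of its three cycles. Hence one cycle has length at most $\lambda=(4n+2)/3$. Taking one vector for every cycle of length at most $\lambda$ gives $\tau\le\lambda n^\lambda$.

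For the lower bound, let $q$ be the largest odd integer with $3q-1\le2n$, and assume $q\ge3$. Choose uniformly a theta subgraph with three paths of length $q$. If a nonzero vector belongs to its plane, the support of that vector contains a $2q$-cycle, and the theta graph contains the whole support. There are at least $q!(q-1)!/2$ cycles of length $2q$, and by symmetry each is equally likely to be one of the three cycles of the chosen graph. A fixed vector therefore lies in the plane with probability at most $6/(q!(q-1)!)$. Thus $\tau\ge q!(q-1)!/6$.

Both bounds have logarithm $(4/3+o(1))\,n\log n$. Apply Theorem 2.2. □

*Proof of Corollary 2.6.* The summand indexed by $y$ has $y$ as its only junction. Since ridge sums form a vector space, $J(f_X)=X$. For $k\ge20$, (2.2) shows that $r_{\rm cl}(f_X)\le k$ exactly when $k$ lines cover $X$. The line-cover problem is NP-complete [7]. Its instances with $k<20$ can be solved in polynomial time by enumeration, so it remains NP-complete for $k\ge20$. □

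## 6. Efficient decoders

Split $[d]=A\,\dot\cup\,B$ with $|A|=\lceil d/2\rceil$ and $|B|=\lfloor d/2\rfloor$. We orient every pair within a block and assign one first-layer unit to each arc $u\to v$, with nominal form $x_u-x_v$. There are $\kappa_d$ such units. Put

$$D_v=\sum_{u\text{ in the block of }v}\rho(x_u-x_v),$$

which vanishes exactly when $x_v$ is largest in its block. Throughout this section, pointwise statements concern inputs with distinct coordinates.

### 6.1. The maximum

Selecting the winner $v$ of a block requires just one affine form that the nominal hinges do not supply. We store this form in the tilt of a directed triangle reserved for $v$. At least one arc of the triangle is always active.

*Proof of Theorem 2.7(a).* Identify a block of size $n\ge13$ with $\mathbb Z_n$. For every $v$, use the arcs

$$v\to v+t,\qquad t\in\{1,2,3,4,-5,6\}.$$

These lie on distinct pairs because $n\ge13$. Orient the other pairs arbitrarily.

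For a vertex $v$, put $(u_1,u_2,u_3)=(v+1,v+4,v+6)$, with subscripts modulo three. Call the arcs $v\to u_i$ its *spokes* and the arcs $u_i\to u_{i+1}$ its *triangle*. Spokes have differences $1,4,6$, and triangle arcs have differences $3,2,-5$. Thus different triangles share no arc, and no spoke belongs to a triangle.

Let $s_v=x_v$ for $v\in A$ and $s_v=-x_v$ for $v\in B$. For $\Lambda>0$, define

$$\lambda_v=\sum_{u:\,v\to u}(x_v-x_u),\qquad q_v=2+s_v+\Lambda\lambda_v .$$

An arc $u\to w$ in the triangle of $v$ receives the unit $h_{uw}=\rho(x_u-x_w-\eta q_v)$. Every other arc receives $h_{uw}=\rho(x_u-x_w)$. Let $H_v$ be the sum of the units on the arcs incident with $v$. At $\eta=0$ we have $H_v=D_v+\lambda_v$.

For $i=1,2,3$, set

$$G_{v,i}=h_{vu_i}+h_{u_iu_{i+1}}-h_{vu_{i+1}}+h_{u_{i-1}u_i},\qquad \Psi_{v,i}=-\frac{G_{v,i}}{\eta}-2-\Lambda H_v .$$

Each $\Psi_{v,i}$ is an affine function of the first-layer outputs. The network is

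$$N=1-\sum_{b\in B}\sum_{j=1}^3\rho(1+\Psi_{b,j})+\sum_{a\in A,\,b\in B}\ \sum_{i,j=1}^3\rho(\Psi_{a,i}+\Psi_{b,j}).\tag{6.1}$$

Its second width is $3|B|+9|A||B|$.

Fix $\Lambda$ and let $\eta\downarrow0$. At $\eta=0$, subadditivity of $\rho$ gives $G_{v,i}\ge0$. Equality holds exactly when $x_{u_{i-1}}<x_{u_i}$ and $x_{u_i}$ lies between $x_v$ and $x_{u_{i+1}}$. There are three cases.

1. If $x_v>x_{u_i}>\max\{x_{u_{i-1}},x_{u_{i+1}}\}$, then $G_{v,i}=-\eta q_v$ for small $\eta$. Hence $\Psi_{v,i}\to s_v-\Lambda D_v$.
2. If $\max\{x_v,x_{u_{i-1}}\}<x_{u_i}<x_{u_{i+1}}$, then all four units in $G_{v,i}$ vanish for small $\eta$. Hence $\Psi_{v,i}$ has a limit at most $-2$.
3. Otherwise $G_{v,i}$ has a positive limit, and $\Psi_{v,i}\to-\infty$.

The tilt changes $G_{v,i}$ by at most $2\eta|q_v|$. Thus $\Psi_{v,i}\le2\sup|q_v|$, and the units in (6.1) are bounded uniformly in $\eta$. In the limit, each of them lies in $[0,1]$ and vanishes unless all its index pairs are in Case 1.

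Now let $\Lambda\to\infty$. A unit survives only if $D_v=0$ for each of its vertices, so these are the block winners $a^*$ and $b^*$. For a winner, exactly one $i$ is in Case 1, namely the index of the largest coordinate in its triangle. The bounded limit of (6.1) is therefore

$$1-(1-x_{b^*})+\rho(x_{a^*}-x_{b^*})=\mathrm{MAX}_d(x).\qquad\square$$

### 6.2. Ordered statistics

*Proof of Theorem 2.7(b).* Let $r(v)$ be the rank of $x_v$ within its block, with rank one the largest. Then

$$L_\alpha=\sum_{a\in A}\alpha_{r(a)}x_a+\sum_{b\in B}\alpha_{|A|+r(b)}x_b+\sum_{a\in A,\,b\in B}\bigl(\alpha_{r(a)+r(b)-1}-\alpha_{r(a)+r(b)}\bigr)\rho(x_b-x_a).\tag{6.2}$$

Indeed, the coefficient of each coordinate telescopes to the weight of its global rank.

We express ranks by zero sets of functions in the space $\mathcal V$ of Section 4.1. For distinct $a,a'\in A$ and $1\le i<|A|$, consider

$$g=D_{a'}-D_a-i\,(x_a-x_{a'}).$$

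Let $\delta_j$ be the gap between the coordinates of ranks $j$ and $j+1$ in $A$. On an order cone with $x_a>x_{a'}$,

$$g=\sum_{j=r(a)}^{r(a')-1}(j-i)\,\delta_j .$$

This vanishes identically exactly when $r(a)=i$ and $r(a')=i+1$. Up to a null set, that event is thus the common zero set of $g$ and $\rho(x_{a'}-x_a)$. As $a'$ varies, these events partition $\{r(a)=i\}$. The event $\{r(a)=|A|\}$ is the zero set of $\sum_{u\in A}\rho(x_a-x_u)$. The same statements hold in $B$.

Since $x_v=\rho(x_v)$ on the cube, (6.2) is a linear combination of $O(d^6)$ functions $\mathbf 1_Z\rho(p)$, where $p$ is affine and $Z$ is a common zero set of elements of $\mathcal V$. By Lemma 4.1, $L_\alpha$ is a bounded limit of combinations of $O(d^6)$ functions $\rho(p')$ with $p'\in\mathcal V$.

It remains to partition the cube into few rich regions. Orient each block of size $n$ so that every outdegree is at least $(n-2)/2$; a cyclic orientation does this. Specify the set of the three largest coordinates in each block. This defines a sign region, and there are $O(d^6)$ of them. In each block, at least $3(n-2)/2-3$ arcs leave the specified set, and all of them are active. The total is at least $3d/2-12\ge d+1$. Multiply each $\rho(p')$ by the indicators of these regions and apply Proposition 4.2. □

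## 7. An exponential decoder

Section 6 relies on short linear dependencies among the first-layer forms, such as those around a triangle. We now use forms with no short dependencies.

### 7.1. The target

Put $m=11d$. Let the linear forms $\ell_1,\dots,\ell_m$ be the rows of eleven matrices in $SO(d)$, chosen to satisfy the following condition.

**(G)** For every choice of signs, any $d$ of the $m+1$ forms $\ell_1,\dots,\ell_m,\ \sum_e\pm\ell_e$ are linearly independent.

Each determinant in (G) is analytic on the connected manifold $SO(d)^{11}$. To see that (G) can be met, it therefore suffices to make each determinant nonzero at one point. Choose signed permutation matrices so that the selected rows are distinct coordinate forms, up to sign. This settles selections of $d$ rows. If $d-1$ rows and the signed sum are selected, the coefficient of the missing coordinate in the sum is a sum of eleven signs, and is nonzero.

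On $K=[-1,1]^d$, define

$$\Phi=\sum_{e=1}^m|\ell_e|,\qquad f=\max\{1,\Phi\}.$$

Since $\Phi(x)\ge11\|x\|_2$, the set $\{\Phi\le1\}$ lies in $\operatorname{int}K$. With $\ell_*=\sum_e\ell_e$, we have

$$f=1+\rho\Bigl(2\sum_e\rho(\ell_e)-\ell_*-1\Bigr).$$

One always-active unit supplies $\ell_*$, so $f\in\mathcal N_{m+1,1}$.

**Lemma 7.1 (Rigidity).** *For $d\ge8$, the hyperplanes $H_e=\{\ell_e=0\}$ form the only cover of $J(f)$ with at most $m$ members. In particular, $r_{\rm cl}(f)=\tau(f)=m$.*

*Proof.* Off these hyperplanes $\Phi$ is locally linear, so $f$ is regular there. They therefore cover $J(f)$.

Fix $e$. The other hyperplanes cut $H_e$ into at least $2^{d-1}$ open cones. The convex function $\Phi|_{H_e}$ bends across each of their walls, so its linear pieces on these cones are distinct. Their level sets $\{\Phi=1\}$ thus span distinct affine hyperplanes of $H_e$. All points of these level sets are junctions, because the jump of $f$ across $H_e$ is zero where $\Phi<1$ and nonzero where $\Phi>1$. A hyperplane other than $H_e$ contains at most one of these level sets. Since $2^{d-1}>11d$, a cover of size at most $m$ includes $H_e$. The last claim follows from Theorem 2.2. □

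### 7.2. Counting facets

*Proof of Theorem 2.8.* Suppose that $N_n\in\mathcal N_{m,W}$ converges to $f$ in measure, and pass to the subsequence of Section 3. By Lemmas 3.1 and 7.1, after relabeling, the normalized first-layer forms converge to $\pm\ell_1,\dots,\pm\ell_m$. Sign changes preserve $f$ and (G), so we take all signs positive and redefine $\ell_*$ accordingly.

Write the preactivation of a second-layer unit as $c_{0,n}+\sum_ec_{e,n}\rho(\ell_{e,n})$. Passing to a further subsequence, assume for every unit that the set of zero coefficients and the weak order of the numbers $|c_{e,n}|$, $0\le e\le m$, do not depend on $n$. Assume also that every ratio $c_{e,n}/c_{k,n}$ with $|c_{e,n}|\le|c_{k,n}|\ne0$ converges.

*Each cone yields a linear relation.* Let $C$ be an open cone of the arrangement, and let $S=\{e:\ell_e>0\text{ on }C\}$. On $C$, the target bends along the zero set of

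$$p_C=2\sum_{e\in S}\ell_e-\ell_*-1 .$$

By Lemma 3.1, some second-layer unit has a normalized limit form on $C$ proportional to $p_C$. For that unit, choose $k\in S\cup\{0\}$ maximizing $|c_{k,n}|$. This coefficient is nonzero. Define

$$\gamma_e=\begin{cases}\lim_nc_{e,n}/c_{k,n},&\text{if }|c_{e,n}|\le|c_{k,n}|,\\[2pt]0,&\text{otherwise.}\end{cases}$$

The vector $\gamma$ depends only on the unit and on $k$. Hence at most $W(m+1)$ such vectors occur.

The preactivation on $C$, divided by $c_{k,n}$, converges to $\gamma_0+\sum_{e\in S}\gamma_e\ell_e$. This limit is a multiple of $p_C$, possibly zero. Comparing constant terms shows that the multiple is $-\gamma_0$. With $\beta_e=\gamma_e+2\gamma_0$, we obtain

$$\sum_{e\in S}\beta_e\ell_e=\gamma_0\,\ell_* .\tag{7.1}$$

This relation is nontrivial. Either $\gamma_0\ne0$, or $k\in S$ and $\beta_k=1$. By (G), the set $E=\{e\in[m]:\beta_e\ne0\}$ has at least $d$ elements.

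*Each relation holds on few cones.* Fix one of the vectors $\gamma$ that occur. Let $U\subset\mathbb R^d$ be the union of all cones whose active sets satisfy (7.1). If $S$ and $S'$ are two such sets, subtracting their relations and using (G) gives

$$(S\triangle S')\cap E=\varnothing\qquad\text{or}\qquad|S\triangle S'|>d .\tag{7.2}$$

Let $G_0,G_1,G_2$ be independent standard Gaussian vectors in $\mathbb R^d$. Put $t=\cos(\pi/44)$ and

$$X_i=\sqrt t\,G_0+\sqrt{1-t}\,G_i,\qquad i=1,2 .$$

Both vectors are standard Gaussian, and they are independent and identically distributed given $G_0$. Jensen's inequality gives

$$\Pr\{X_1\in U\}^2\le\Pr\{X_1\in U,\ X_2\in U\}.$$

Each $\ell_e$ has different signs at $X_1$ and $X_2$ with probability $(\arccos t)/\pi=1/44$. Within one of the eleven orthonormal bases, these events are independent.

Some basis contains at least $d/11$ members of $E$. The first alternative in (7.2) therefore has probability at most $(43/44)^{d/11}\le e^{-d/484}$. The second requires more than $d/11$ sign changes in some basis. By Hoeffding's inequality, its probability is at most

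$$11\exp\bigl(-2d(3/44)^2\bigr)\le11e^{-d/484}.$$

Consequently,

$$\Pr\{X_1\in U\}\le\sqrt{12}\,e^{-d/968}\le4e^{-d/1000}.$$

The at most $W(m+1)$ sets $U$ cover every open cone, so their union has probability one. Thus $4W(11d+1)e^{-d/1000}\ge1$, which gives the stated bound. □

## 8. Discussion

### 8.1. Related bounds

Table 1 compares the results with those of Lu [6], the closest earlier work.

| Quantity | Lu [6] | This paper |
|---|---|---|
| First width, general CPWL target | Lower bound from coordinate triples; a sufficient condition on arrangements | $\tau(f)$ if $\tau(f)\ge10d$; always within $d$ of $\tau(f)$ |
| Convergence in the lower bound | $L_p$, $2\le p<\infty$, with a rate | In measure, without a rate |
| Critical decoder, maximum | $\exp(O(d\log d))$, $d\ge14$ | $O(d^2)$, $d\ge26$ |
| Critical decoder, non-arithmetic $L_\alpha$ | Finite, $d\ge14$ | $O(d^{12})$, $d\ge26$ |

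TABLE 1. Closure bounds for two hidden layers without input skips.

Safran, Reichman, and Valiant [12] proved a quadratic approximation lower bound for the maximum under exponential weight bounds. They introduced the step of restricting to a region on which the first layer is affine. Safran [11] placed exponentially many hard neighborhoods in general position and obtained exponential depth separations for constructed targets. Theorem 2.2 shows that, for two hidden layers and $m\ge10d$, a local obstruction of this kind is the only one.

Recent work [14] gives exact deep networks of polynomial size for support functions of integral polytopes with polynomial-time optimization. The growth in Corollary 2.5 is therefore an effect of the depth restriction.

### 8.2. Related methods

Discontinuous limits of ReLU differences appear in [10]. For one hidden layer, limit functions and their jumps are studied by Dereich and Kassing [3] and by Lindsey [4]. Section 3 applies compactness reasoning of the same kind to both layers. The obstruction to shallow representation of a maximum of three functions goes back to Mukherjee and Basu [8]. The case $\tau(h_P)=0$ of Corollary 2.3 reflects the classical characterization of zonotopes by their two-dimensional faces.

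Several ingredients come from [6]: perturbing the first layer so that active units recover the input, choosing orientations at random, the two-block formula for the maximum, and carrying an affine form in the tilt of a hinge. The identity (4.1) replaces the exponential Möbius selector used there. The reserved triangles of Section 6.1 replace the $d-2$ always-active units in the quadratic construction of that paper.

### 8.3. Open questions

When $\tau(f)<10d$, we determine the threshold without input skips only up to the interval (2.2). Our subcritical obstruction gives no error rate for general targets. The exponent in Theorem 2.7(b) has not been optimized. Theorems 2.7 and 2.8 show that decoders at the threshold can be either small or exponentially large, and we do not know an invariant that separates the two cases. Finally, the constructions use bounded almost-everywhere limits. They do not determine thresholds for uniform approximation or exact realization.
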